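\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,a4wide}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}{\noindent\textbf{Proof.} }{\ \rule{0.5em}{0.5em}\medskip}
\def\R{\mathbb{R}}
\def\T{\mathbb{T}}
\def\cC{\mathcal{C}}
\def\cN{\mathcal{N}}
\def\cR{\mathcal{R}}
\def\cT{\mathcal{T}}
\def\Var{\operatorname{Var}}
\def\Re{\operatorname{Re}}

\begin{document}
\begin{center}
{\Large\bf Optimal estimation of the variance\\[3pt] of an arbitrary stationary Gaussian sequence}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small\noindent{\bf Abstract:} We determine, up to absolute constants and for every sample size $n\ge3$, how well the variance of a stationary Gaussian sequence can be estimated. Nothing is assumed about the spectral measure $\mu$. The local minimax mean squared error and the least variance of an unbiased estimator are both of order $\int\lambda_n\,d\mu$, where $\lambda_n$ is the Christoffel function of $\mu$. An explicit estimator attains this order. The quadratic variation has the optimal rate whenever $\mu$ is doubling, which covers fractional Ornstein--Uhlenbeck processes of every Hurst index. It is inefficient when the spectrum has a gap, and the efficient variance is then given by an equilibrium measure. For thin spectra it can be arbitrarily slow while root-$n$ estimation remains possible.\\

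\noindent{\bf Key words:} Stationary Gaussian processes; minimax estimation; Christoffel function; Szeg\H{o} quadrature; equilibrium measure; fractional Ornstein--Uhlenbeck processes.}

\section{Introduction}

Let $Z$ be a centered stationary Gaussian sequence with covariance $r$ and spectral measure $\mu$, observed at times $0,\dots,n-1$. Es-Sebaiy and Viens \cite{EV1,EV2} estimate the drift of several fractional models by inverting the limit of a Hermite or power variation of $Z$. Each of these limits is a function of the variance $r(0)$. The simplest variation is
\[
Q_n=\frac1n\sum_{k=0}^{n-1}Z_k^2 .
\]
When $r(k)$ behaves like $k^{2H-2}$, its error has order $n^{-1/2}$, $(\log n/n)^{1/2}$ or $n^{2H-2}$, according as $H<\frac34$, $H=\frac34$ or $H>\frac34$. This leaves open whether another estimator could do better, and what the best possible error is for a general $Z$. The closest earlier work is of four kinds.
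\begin{itemize}
\item Rates of normal approximation for such variations have been sharpened in \cite{NV,NZ,NNP,EC}. These results describe given estimators and do not compare them with all others.
\item Efficient estimation in parametric models, including long-memory ones, is treated in \cite{Da,CGLL,TYZ}. The parametric efficiency of sample covariances is studied in \cite{KT}.
\item Hasminskii and Ibragimov \cite{HI} and Ginovyan \cite{Gi} proved that empirical spectral functionals are efficient in nonparametric models. Their theory is asymptotic and concerns the root-$n$ regime. It requires a spectral density whose zeros and singularities are controlled.
\item For the \emph{mean}, the answer is classical for every $\mu$. The best linear unbiased estimator has variance $\lambda_n(0)$, where $\lambda_n$ is the Christoffel function of $\mu$; see \cite{GS,Ad}. In signal processing $\lambda_n$ is Capon's spectrum \cite{Ca}.
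\end{itemize}

We prove a counterpart of the last result for the variance. For every $\mu$ and every $n\ge3$, the minimax mean squared error over all spectral measures between $\mu/2$ and $\mu$ lies between
\[
\frac1{80}\int\lambda_n\,d\mu\qquad\text{and}\qquad 24\int\lambda_n\,d\mu
\]
(Theorem \ref{main}). The same formula holds for continuous observation (Corollary \ref{cont}).

The lower bound is a two-point argument, in the spirit of Donoho and Liu \cite{DL}. The main step is the upper bound. It rests on an identity for Lagrange polynomials with arbitrary nodes (Lemma \ref{unity}), which we have not found in the literature. The log-concavity used in its proof also underlies a lemma of Erd\H{o}s and Tur\'an \cite{ET} on consecutive Lagrange polynomials.

We then decide when $Q_n$ is optimal. It has the optimal rate for all doubling measures (Theorem \ref{doubling}), so the three rates above cannot be improved in this nonparametric sense. For a square-integrable density which is positive on finitely many arcs and zero elsewhere, we find the exact asymptotic risk, and $Q_n$ attains it if and only if there is no gap (Theorem \ref{exact}). Potential theory enters here as it does in Rosenblatt's work on prediction \cite{Ro}. For thin spectra the loss of $Q_n$ can be arbitrarily large (Proposition \ref{slow} and Theorem \ref{smooth}). Our estimator uses an upper envelope of the spectral measure, and Proposition \ref{adapt} shows that some prior knowledge of this kind is necessary.

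\section{Elements of Gaussian analysis and orthogonal polynomials}

Let $\T=\R/2\pi\mathbb Z$ and $dm=dx/2\pi$. A \emph{spectral measure} is a finite, nonzero, symmetric measure on $\T$. For a finite measure $\nu$ put $r_\nu(k)=\int e^{ikx}d\nu$ and $\Sigma_\nu=(r_\nu(a-b))_{0\le a,b<n}$. We write $P_\nu,E_\nu,\Var_\nu$ when $(Z_0,\dots,Z_{n-1})$ has law $N(0,\Sigma_\nu)$.

Let $\cT_n$ be the complex span of the functions $e_a(x)=e^{i(a-(n-1)/2)x}$, $0\le a<n$. If $p,q\in\cT_n$, then $p\bar q$ is a trigonometric polynomial of degree at most $n-1$. For $p=\sum c_ae_a$ put $Z(p)=\sum c_aZ_a$. Define
\[
\lambda_n(x)=\min\Big\{\int|p|^2d\mu:\ p\in\cT_n,\ |p(x)|=1\Big\},\qquad
\cC_n(\mu)=\int\lambda_n\,d\mu .
\]
The function $\lambda_n$ is even and Borel. The quantity $\cC_n(\mu)$ is increasing in $\mu$ and homogeneous of degree two. If $(\varphi_j)$ is an orthonormal basis of the image of $\cT_n$ in $L^2(\mu)$, then $\sum|\varphi_j|^2=1/\lambda_n$ $\mu$-almost everywhere. Hence $\int d\mu/\lambda_n\le n$, and the Cauchy--Schwarz inequality gives
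\begin{equation}\label{floor}
\cC_n(\mu)\ge r_\mu(0)^2/n .
\end{equation}

A \emph{quadrature} of $\mu$ is a measure $\sigma=\sum_{j=1}^nw_j\delta_{x_j}$, with distinct nodes $x_j$ and weights $w_j\ge0$, such that $\Sigma_\sigma=\Sigma_\mu$. It need not be symmetric. Its weights satisfy $w_j\le\lambda_n(x_j)$.

Carath\'eodory's theorem \cite[Chapter 4]{GS} says that a singular positive semidefinite $n\times n$ Toeplitz matrix is $\Sigma_\nu$ for a measure $\nu$ with at most $n-1$ atoms. Apply it to $\Sigma_\mu-\lambda_n(x)\Sigma_{\delta_x}$, and add nodes of weight zero if necessary. We obtain, for every $x$, a quadrature with a node at $x$ of weight $\lambda_n(x)$. We call it a quadrature \emph{through $x$}.

A kernel $V(x,y)=\sum_{a,b}M_{ab}e_a(x)\overline{e_b(y)}$ is \emph{admissible} if $V(x,x)=1$ for all $x$. It defines the estimator $S_V=\Re\sum M_{ab}Z_aZ_b$. Let $\|V\|_\nu$ be the norm of the integral operator with kernel $V$ on $L^2(\nu)$.

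\begin{lemma}\label{kernel}
If $V$ is admissible, then for every spectral measure $\nu$,
\[
E_\nu S_V=r_\nu(0),\qquad \Var_\nu S_V\le2\iint|V|^2d\nu\,d\nu .
\]
If the variance is positive and $N\sim N(0,1)$, then
\[
d_{TV}\Big(\frac{S_V-r_\nu(0)}{\sqrt{\Var_\nu S_V}},N\Big)\le\frac{4\|V\|_\nu}{\sqrt{\Var_\nu S_V}} .
\]
\end{lemma}
\begin{proof}
The mean is $\Re\int V(x,x)d\nu$. The integral operator has the same nonzero singular values as $\Sigma_\nu^{1/2}M\Sigma_\nu^{1/2}$. Let $\beta_i$ be the eigenvalues of the real symmetric part of this matrix. Then $\sum\beta_i^2\le\iint|V|^2d\nu\,d\nu$ and $\max|\beta_i|\le\|V\|_\nu$. Moreover $S_V-r_\nu(0)$ has the law of $F=\sum\beta_i(\xi_i^2-1)$, with independent standard normal $\xi_i$, so its variance is $2\sum\beta_i^2$. After normalizing this variance to one, the Malliavin--Stein bound \cite[Chapter 5]{NP} gives
\[
d_{TV}(F,N)\le2\sqrt{\Var(\tfrac12\|DF\|^2)}=2\Big(8\sum\beta_i^4\Big)^{1/2}\le4\max|\beta_i| .
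\]
\end{proof}

The estimator $Q_n$ corresponds to $V(x,y)=D_n(x-y)$, where $D_n(x)=\frac{\sin(nx/2)}{n\sin(x/2)}$. For this kernel the variance bound is an equality.

\begin{lemma}\label{perturb}
Let $g$ be bounded, even and Borel, and put $J=\int g^2d\mu/\lambda_n$ and $\mu_t=(1+tg)\mu$. If $|t|\,\|g\|_\infty\le\varepsilon<1$, the Fisher information of the family $(P_{\mu_t})$ at $t$ is at most $J/(2(1-\varepsilon)^2)$. If also $t^2J<1$, then
\[
\chi^2(P_{\mu_t}\|P_\mu)\le(1-t^2J)^{-1/2}-1 .
\]
\end{lemma}
\begin{proof}
After whitening on the range of $\Sigma_\mu$, the observation has law $N(0,I+tG)$. Here $G$ represents the compression of multiplication by $g$ to the image of $\cT_n$ in $L^2(\mu)$. Thus $\|G\|\le\|g\|_\infty$ and $\|G\|_{HS}^2\le\sum_j\|g\varphi_j\|^2=J$. The Fisher information is $\frac12\|(I+tG)^{-1}G\|_{HS}^2$. Finally, $1+\chi^2=\det(I-t^2G^2)^{-1/2}$ and $\det(I-t^2G^2)\ge1-t^2\|G\|_{HS}^2$.
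\end{proof}

\section{General context}

\subsection{The optimal error}

Let $n\ge3$. Take any nodes $x_1<\dots<x_n<x_1+2\pi$, and extend them by $x_{j+n}=x_j+2\pi$. Put
\[
s_k(z)=\sin\frac{z-x_k}2,\qquad
\ell_j=\prod_{k=j+1}^{j+n-1}\frac{s_k}{s_k(x_j)},\qquad
R_j=\prod_{k=j+2}^{j+n-1}s_k,\qquad
\Psi=\prod_{k=1}^ns_k^2 .
\]
The Lagrange polynomials $\ell_j$ belong to $\cT_n$ and are real on $\R$. They satisfy $\ell_j(x_k)=\delta_{jk}$ for $1\le j,k\le n$, and $\ell_{n+1}=(-1)^{n-1}\ell_1$. With $d_j=x_{j+1}-x_j$ and $t_j=(x_j+x_{j+1})/2$, define the real numbers
\begin{equation}\label{aj}
I_j=\frac1{2\pi}\int_\R\frac{dy}{\Psi(t_j+iy)},\qquad
a_j=\frac14\sin^3\Big(\frac{d_j}2\Big)R_j(x_j)R_j(x_{j+1})\,I_j .
\end{equation}

The following identity is the key to the paper. Its point is that the coefficients stay bounded however irregular the nodes are.

\begin{lemma}\label{unity}
For every choice of nodes, $|a_j|\le1$ for all $j$, and
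\begin{equation}\label{identity}
\sum_{j=1}^n\ell_j^2+2\sum_{j=1}^na_j\,\ell_j\ell_{j+1}\equiv1 .
\end{equation}
\end{lemma}
\begin{proof}
The function $1/\Psi$ is $2\pi$-periodic, has double poles at the nodes, and decays exponentially as $|\operatorname{Im}z|\to\infty$. Integrating around the strip $t_{j-1}<\Re z<t_j$ shows that its residue at $x_j$ is $I_j-I_{j-1}$.

The function $\ell_j^2/\Psi$ is a constant multiple of $s_j^{-2}$, so it has no residue. Since $\ell_j(x_j)=1$, its leading Laurent coefficient at $x_j$ equals that of $1/\Psi$. Next, $\Psi=s_j^2s_{j+1}^2R_j^2$, and
\[
\ell_j\ell_{j+1}=-\frac{s_js_{j+1}R_j^2}{\sin^2(d_j/2)R_j(x_j)R_j(x_{j+1})},\qquad
\frac{\sin(d_j/2)}{s_js_{j+1}}=\cot\frac{z-x_{j+1}}2-\cot\frac{z-x_j}2 .
\]
Therefore
\[
\frac{2a_j\ell_j\ell_{j+1}}{\Psi}=\frac{I_j}2\Big(\cot\frac{z-x_j}2-\cot\frac{z-x_{j+1}}2\Big).
\]
The sum of these terms has simple poles, with residue $I_j-I_{j-1}$ at $x_j$. So the difference of the two sides of \eqref{identity}, divided by $\Psi$, is entire. It is also periodic and tends to zero as $|\operatorname{Im}z|\to\infty$. By Liouville's theorem it vanishes.

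We now bound $a_j$. Since $|\sin(u+iv)|^2=\sin^2u+\sinh^2v$, we have
\[
|\Psi(t_j+iy)|\ge R_j(t_j)^2\big(\sin^2(d_j/4)+y^2/4\big)^2 .
\]
Integration gives $|I_j|\le\big(2R_j(t_j)^2\sin^3(d_j/4)\big)^{-1}$. No factor of $R_j$ vanishes on $[x_j,x_{j+1}]$, so $|R_j|$ is log-concave there. Hence $|R_j(x_j)R_j(x_{j+1})|\le R_j(t_j)^2$, and
\[
|a_j|\le\frac{\sin^3(d_j/2)}{8\sin^3(d_j/4)}=\cos^3(d_j/4)\le1 .
\]
\end{proof}

Given $\mu$, take the nodes of a quadrature of $\mu$, put $Y_j=Z(\ell_j)$, and define
\begin{equation}\label{estimator}
\widehat r_n=\sum_{j=1}^n|Y_j|^2+2\sum_{j=1}^na_j\Re\big(Y_j\overline{Y_{j+1}}\big).
\end{equation}
The estimator depends on $\mu$ only through the nodes, so the scale of $\mu$ need not be known. For equally spaced nodes it is a cosine-tapered version of $Q_n$. For clustered nodes, the $Y_j$ are combinations of differences of $Z$ of high order.

The next lemma compares the weights with $\cC_n(\mu)$. The first half of its proof is the Chebyshev--Markov inequality \cite{KN}, in the form we need on the circle.

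\begin{lemma}\label{weights}
Every quadrature of $\mu$ satisfies $\sum_jw_j^2\le4\cC_n(\mu)$. In particular $\sup_x\lambda_n(x)^2\le4\cC_n(\mu)$.
\end{lemma}
\begin{proof}
Lift each measure $\nu$ on $\T$ periodically to $\R$. Let $F_\nu$ be its right-continuous primitive, normalized by $\int_0^{2\pi}F_\nu=0$. Let $\tau$ be a quadrature of $\mu$ with nodes $u_j$, and let $\nu$ be any positive measure with $\Sigma_\nu=\Sigma_\mu$. We claim that at each node, say $u_1$,
\begin{equation}\label{CM}
F_\tau(u_1-)\le F_\nu(u_1-)\le F_\nu(u_1)\le F_\tau(u_1).
\end{equation}
The function $\Delta=F_\nu-F_\tau$ is periodic and orthogonal to all trigonometric polynomials of degree at most $n-1$. It is nondecreasing on each $[u_j,u_{j+1})$. Choose $y_j\in[u_j,u_{j+1}]$ with $\Delta\le0$ on $(u_j,y_j)$ and $\Delta\ge0$ on $(y_j,u_{j+1})$. If $\Delta(u_1)>0$, take
\[
p(x)=\prod_{j=2}^n\sin\frac{x-u_j}2\,\sin\frac{x-y_j}2 .
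\]
This polynomial has degree $n-1$ and is negative exactly on the arcs $(u_j,y_j)$, $j\ge2$. So $p\Delta\ge0$ almost everywhere and $p\Delta>0$ on $(u_1,u_2)$, which contradicts orthogonality. If $\Delta(u_1-)<0$, the polynomial $-\prod_{j=1}^{n-1}\sin\frac{x-y_j}2\sin\frac{x-u_{j+1}}2$ gives the same contradiction. This proves \eqref{CM}.

Now let $\sigma=\sum w_j\delta_{x_j}$ be the given quadrature. Apply \eqref{CM} to a quadrature through $x$, first with $\nu=\mu$ and then with $\nu=\sigma$. It shows that $F_\mu(x-)$, $F_\mu(x)$ and $F_\sigma(x)$ lie in one interval of length $\lambda_n(x)$. For $v\in\R$ put $x(v)=\inf\{x:F_\mu(x)\ge v\}$. Then $F_\mu(x(v)-)\le v\le F_\mu(x(v))$, and so
\[
\lambda_n(x(v))\ge\operatorname{dist}\big(v,F_\sigma(\R)\big).
\]
Integrate over an interval of length $r_\mu(0)$. The left side gives $\cC_n(\mu)$. The set $F_\sigma(\R)$ cuts the line periodically into intervals of lengths $w_j$, so the right side gives $\sum w_j^2/4$. The last assertion follows by taking $\sigma$ through $x$.
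\end{proof}

Let $\cN(\mu)$ be the set of spectral measures $\nu$ with $\mu/2\le\nu\le\mu$. Define
\[
\cR_n(\mu)=\inf_S\sup_{\nu\in\cN(\mu)}E_\nu\big(S-r_\nu(0)\big)^2,
\]
where $S$ runs over all measurable functions of $(Z_0,\dots,Z_{n-1})$.

\begin{theorem}\label{main}
Let $\mu$ be any spectral measure and let $n\ge3$. Then
\[
\tfrac1{80}\,\cC_n(\mu)\le\cR_n(\mu)\le24\,\cC_n(\mu).
\]
More precisely, the following hold.\\
1) The estimator $\widehat r_n$ is unbiased under every spectral measure. If $\nu\le\mu$, then $\Var_\nu\widehat r_n\le24\,\cC_n(\mu)$.\\
2) Every estimator $S$ which is unbiased on $\cN(\mu)$ satisfies $\Var_\mu S\ge2\,\cC_n(\mu)$.\\
3) Every estimator $S$ satisfies $\sup_{\nu\in\cN(\mu)}P_\nu\big(|S-r_\nu(0)|\ge\frac18\sqrt{\cC_n(\mu)}\big)\ge\frac9{20}$.\\
4) Under every $\nu\in\cN(\mu)$,
\[
d_{TV}\Big(\frac{\widehat r_n-r_\nu(0)}{\sqrt{\Var_\nu\widehat r_n}},N\Big)\le\frac{17\,\sup_x\lambda_n(x)}{\sqrt{\cC_n(\mu)}} .
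\]
\end{theorem}
\begin{proof}
We have $\widehat r_n=S_V$ with
\[
V(x,y)=\sum_j\ell_j(x)\ell_j(y)+\sum_ja_j\big(\ell_j(x)\ell_{j+1}(y)+\ell_{j+1}(x)\ell_j(y)\big).
\]
This kernel is admissible by Lemma \ref{unity}. The quadrature integrates $\ell_j\ell_k$ exactly, so $\int\ell_j\ell_k\,d\mu=w_j\delta_{jk}$ for $1\le j,k\le n$. With $w_{n+1}=w_1$, it follows that
\begin{equation}\label{HS}
\iint V^2d\mu\,d\mu=\sum_jw_j^2+2\sum_ja_j^2w_jw_{j+1}\le3\sum_jw_j^2,\qquad
\|V\|_\mu\le3\max_jw_j .
\end{equation}
Both left sides can only decrease when $\mu$ is replaced by $\nu\le\mu$. Lemmas \ref{kernel} and \ref{weights} now give 1) and the upper bound on $\cR_n(\mu)$.

For the lower bounds write $\cC=\cC_n(\mu)$ and take $g=-\lambda_n/\sqrt\cC$ in Lemma \ref{perturb}. Then $J=1$, and $-2\le g\le0$ by Lemma \ref{weights}. For $0<t\le\frac14$ we have
\[
\mu_t\in\cN(\mu),\qquad r_{\mu_t}(0)=r_\mu(0)-t\sqrt\cC,\qquad
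\chi_t^2:=\chi^2(P_{\mu_t}\|P_\mu)\le(1-t^2)^{-1/2}-1 .
\]
For any $S\in L^2(P_\mu)$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{HCR}
|E_{\mu_t}S-E_\mu S|\le\chi_t\sqrt{\Var_\mu S}.
\end{equation}
If $S$ is unbiased, letting $t\to0$ proves 2).

Now take $t=\frac14$, so that $\chi_t<\frac15$. If $S$ has mean squared error at most $\rho^2$ at $\mu$ and at $\mu_t$, then \eqref{HCR} gives $\frac14\sqrt\cC\le(2+\frac15)\rho$. Hence $\rho^2\ge\cC/80$. The total variation distance between the two laws is at most $\chi_t/2<\frac1{10}$, which gives 3).

Finally, let $\nu\in\cN(\mu)$. Part 2), applied at $\nu$, gives $\Var_\nu\widehat r_n\ge2\cC_n(\nu)\ge\cC/2$. Part 4) follows from Lemma \ref{kernel} and \eqref{HS}, since $12\sqrt2<17$.
\end{proof}

The constants do not depend on $\mu$ or $n$, so we can let the mesh tend to zero. Consider a centered, mean-square continuous, stationary Gaussian process observed on $[0,T]$, with spectral measure $\mu$ on $\R$. Define $\lambda_T$, $\cC_T$ and $\cR_T$ as above, with $\cT_n$ replaced by the span of the functions $e^{itx}$, $0\le t\le T$, and the minimum by an infimum.

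\begin{corollary}\label{cont}
For every such process and every $T>0$, $\ \frac1{80}\cC_T(\mu)\le\cR_T(\mu)\le24\,\cC_T(\mu)$.
\end{corollary}
\begin{proof}
Sample at the times $jT2^{-k}$. The corresponding Christoffel functions $\lambda^{(k)}$, viewed on $\R$, are bounded by $\mu(\R)$ and decrease to $\lambda_T$. So their integrals decrease to $\cC_T$, and Theorem \ref{main} gives the upper bound.

Suppose that $\cC_T>0$, and put $g=-\lambda_T/\sqrt{\cC_T}$. Passing to the limit in Lemma \ref{weights} gives $|g|\le2$. Also $\int g^2d\mu/\lambda^{(k)}\le1$ for each $k$. The proof of Lemma \ref{perturb} applies unchanged in $L^2(\R,\mu)$, so its $\chi^2$ bound holds on every dyadic grid. By $L^2$ martingale convergence it holds for the whole observation. We conclude as in Theorem \ref{main}.
\end{proof}

\subsection{The quadratic variation}

A measure $\mu$ is \emph{doubling} if $\mu(2I)\le C_0\mu(I)$ for every arc $I$, where $2I$ is the concentric arc of twice the length. This includes all densities comparable to a finite product of powers $|x-u_i|^{b_i}$ with $b_i>-1$.

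\begin{theorem}\label{doubling}
If $\mu$ is doubling, then, with constants depending only on $C_0$,
\[
\cR_n(\mu)\asymp\Var_\mu Q_n=\frac2{n^2}\sum_{j,k=0}^{n-1}r_\mu(j-k)^2\asymp\sum_{j=0}^{n-1}\mu(A_j)^2,
\]
where $A_j=[2\pi j/n,2\pi(j+1)/n)$. Thus $Q_n$ is minimax up to a constant factor.
\end{theorem}
\begin{proof}
Let $|x|$ denote distance to $0$ in $\T$, and put $h(x)=\mu(\{y:|y-x|\le2\pi/n\})$. We have $|D_n(x)|\le C/(1+n|x|)$. Hence, for $\nu\le\mu$,
\[
\Var_\nu Q_n\le\Var_\mu Q_n\le C\sum_{j,k}\frac{\mu(A_j)\mu(A_k)}{(1+2\pi^{-1}n|2\pi(j-k)/n|)^2}\le C\sum_j\mu(A_j)^2\le C\int h\,d\mu .
\]
By Theorem \ref{main} it remains to show that $\lambda_n\ge ch$. This estimate is due to Mastroianni and Totik \cite{MT}; here is a short proof.

Put $s=\log_2C_0$ and fix an integer $k\ge s/2$. Let $p\in\cT_n$ with $|p(x)|=1$. Put $q(y)=p(y)D_n(y-x)^k$, and let $y_0$ maximize $|q|$, so that $|q(y_0)|\ge1$. By Bernstein's inequality, $|q|\ge\frac12$ on the arc $B$ of center $y_0$ and radius $1/((k+1)n)$. So $|p|\ge c(1+n|y_0-x|)^k$ on $B$. Doubling gives $h(x)\le C(1+n|y_0-x|)^s\mu(B)$. Therefore $\int|p|^2d\mu\ge ch(x)$.
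\end{proof}

We turn to the exact constant. Let $K\subset\T$ be a symmetric finite union of nondegenerate closed arcs, possibly $\T$ itself. Let $\varrho_K\,dm$ be the logarithmic equilibrium measure of $\{e^{ix}:x\in K\}$. Its density is continuous in the interior of $K$. It is the balayage of $m$ onto $K$, so $\varrho_K\ge1$ on $K$. Suppose that
\begin{equation}\label{arcs}
d\mu=f\,dm,\qquad f>0\text{ almost everywhere on }K,\qquad f=0\text{ off }K .
\end{equation}
We use two published facts.
\begin{itemize}
\item[(F1)] Under \eqref{arcs}, $d\mu/(n\lambda_n)$ converges weakly to $\varrho_K\,dm$. Indeed $\mu$ is regular by the Erd\H{o}s--Tur\'an criterion \cite[Chapter 4]{ST}, and the convergence holds for regular measures \cite{Si}.
\item[(F2)] Let $x_0\notin\{0,\pi\}$ be interior to $K$, and let $\eta>0$. There are an integer $k\geq1$ and a real trigonometric polynomial $T$ of degree at most $k$ such that $\max_K|T|<1$ and $|T'(x_0)|>(1-\eta)k\varrho_K(x_0)$.
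\end{itemize}
Fact (F2) is Totik's theorem on the sharpness of Bernstein's inequality \cite[Section 3]{To}, applied to $E=\cos K$. The equilibrium density $\omega_E$ of $E$ satisfies $\varrho_K(x)=\pi\omega_E(\cos x)|\sin x|$.

Let $\cR_n^\varepsilon(\mu)$ be the minimax mean squared error over $(1-\varepsilon)\mu\le\nu\le(1+\varepsilon)\mu$.

\begin{theorem}\label{exact}
Assume \eqref{arcs}, and put $v=2\int_Kf^2\varrho_K^{-1}dm\in(0,\infty]$. For $0<\varepsilon<1$,
\[
\liminf_{n\to\infty}n\cR_n^\varepsilon(\mu)\ge(1-\varepsilon)^2v .
\]
If $f\in L^2(m)$, then also $\limsup_{n\to\infty}n\cR_n^\varepsilon(\mu)\le(1+\varepsilon)^2v$.
\end{theorem}
\begin{proof}
Let $g$ be even, continuous and not identically zero on $K$. Apply the van Trees inequality \cite{GL} to the family $(1+tg)\mu$, $|t|\le\varepsilon/\|g\|_\infty$, with a fixed prior of finite information. Lemma \ref{perturb} and (F1) give
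\[
\liminf_nn\cR_n^\varepsilon(\mu)\ge2(1-\varepsilon)^2\frac{(\int gf\,dm)^2}{\int_Kg^2\varrho_K\,dm}.
\]
Let $g$ approximate $\min(f/\varrho_K,M)$ boundedly and almost everywhere, and then let $M\to\infty$. This proves the lower bound.

For the upper bound we may take $n$ odd. Then $\cT_n$ consists of the trigonometric polynomials of degree at most $(n-1)/2$. Fix $\eta\in(0,1)$. Choose a compact set $K'$ in the interior of $K$, avoiding $0$ and $\pi$, such that $\int_{K\setminus K'}f^2dm<\eta$. By (F2) and compactness, $K'$ is covered by open arcs $J_1,\dots,J_L\subset K$ with the following property. For each $i$ there is a real trigonometric polynomial $T_i$ of degree at most $k_i$, with $\max_K|T_i|<1$, such that $\vartheta_i=\arccos T_i$ satisfies
\[
|\vartheta_i'|\ge|T_i'|>(1-\eta)k_i\varrho_K\quad\text{on }J_i .
\]
Let $\mathsf T_j$ and $\mathsf U_j$ be the Chebyshev polynomials. With $u=T_i(x)$ and $u'=T_i(y)$, put
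\[
W_{i,N}(x,y)=\frac1{2N+1}\Big(1+2\sum_{j=1}^N\big[\mathsf T_j(u)\mathsf T_j(u')+(1-u^2)\mathsf U_{j-1}(u)\mathsf U_{j-1}(u')\big]\Big).
\]
This has degree at most $k_i(N+1)$ in each variable. It equals $1$ on the diagonal, because $\mathsf T_j^2+(1-u^2)\mathsf U_{j-1}^2=1$. For $x,y\in K$, the angles $\vartheta=\vartheta_i(x)$ and $\vartheta^*=\vartheta_i(y)$ stay in a compact subset of $(0,\pi)$, and
\[
W_{i,N}(x,y)-D_{2N+1}(\vartheta-\vartheta^*)=\frac2{2N+1}\Big(\frac{\sin\vartheta}{\sin\vartheta^*}-1\Big)\sum_{j=1}^N\sin j\vartheta\,\sin j\vartheta^*=O(1/N)
\]
uniformly, since the sum is $O(1/|\vartheta-\vartheta^*|)$. Put also $J_0=\T\setminus K'$, $k_0=1$, $\vartheta_0(x)=x$ and $W_{0,N}(x,y)=D_{2N+1}(x-y)$.

Let $\psi_0,\dots,\psi_L$ be a smooth partition of unity subordinate to $J_0,\dots,J_L$. Let $\chi$ be smooth, with $0\le\chi\le\chi(0)=1$. Take its support so small that, for $i\ge1$, the function $\psi_i(x)\chi(x-y)$ is supported in a compact subset of $J_i\times J_i$. Let $\tilde\psi_i$ and $\tilde\chi$ be the Fourier partial sums of degree $\lfloor\sqrt n\rfloor$, with $\tilde\chi$ rescaled to equal $1$ at $0$. The uniform errors are $O(1/n)$, and $\sum\tilde\psi_i=1$. We can therefore choose $N_i\sim n/(2k_i)$ so that
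\[
V(x,y)=\tilde\chi(x-y)\sum_{i=0}^L\tilde\psi_i(x)W_{i,N_i}(x,y)
\]
is admissible. Uniformly on $K\times K$,
\[
V(x,y)=\chi(x-y)\sum_i\psi_i(x)D_{2N_i+1}\big(\vartheta_i(x)-\vartheta_i(y)\big)+O(1/n).
\]
The error term contributes $O(1/n)$ to the norm in $L^2(\mu\otimes\mu)$. Bound the square of the main term by Jensen's inequality with weights $\psi_i(x)$, and use $2f(x)f(y)\le f(x)^2+f(y)^2$. The function $(2N+1)D_{2N+1}^2$ is a Fej\'er kernel. So Fej\'er's theorem in the variable $\vartheta_i$ and dominated convergence give
\[
\limsup_nn\iint|V|^2d\mu\,d\mu\le\sum_{i=0}^L\int\psi_i\frac{k_i}{|\vartheta_i'|}f^2dm\le\eta+\frac v{2(1-\eta)} .
\]
Apply Lemma \ref{kernel} and let $\eta\to0$.
\end{proof}

For $f\in L^2$ we have $n\Var_\mu Q_n\to2\int f^2dm$. If $K=\T$, then $\varrho_K=1$. So for \emph{every} density which is positive almost everywhere, root-$n$ estimation over these neighborhoods is possible if and only if $\sum r(k)^2<\infty$, and $Q_n$ is then efficient. This recovers the bound of \cite{HI,Gi} for the variance, with no further condition on the zeros of $f$.

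If $K\ne\T$, then $\varrho_K>1$ on a subset of $K$ of positive measure, and $Q_n$ is inefficient. For example, when $K=[-\alpha,\alpha]$,
\[
\varrho_K(x)=\frac{\cos(x/2)}{\sqrt{\sin^2(\alpha/2)-\sin^2(x/2)}} ,
\]
so the asymptotic efficiency of $Q_n$ is at most $\sin(\alpha/2)$.

\subsection{Improving the rate of convergence}

For thin spectra the loss of $Q_n$ affects the rate, and it can be as large as we please.

\begin{proposition}\label{slow}
Let $\epsilon_n\to0$. There is a spectral probability measure $\mu$ without atoms, so that $Z$ is ergodic, such that for all large $n$,
\[
\Var_\mu Q_n\ge\epsilon_n\qquad\text{and}\qquad\cR_n(\mu)\le16/n .
\]
\end{proposition}
\begin{proof}
Let $\mu$ be the law of $\sum_{k\ge1}\pm b_k$ with independent fair signs, where $b_1=1$ and $0<b_{k+1}\le b_k/3$. The law $\mu^{(k)}$ of the first $k$ terms has $2^k$ equal atoms. For $k\ge2$, let $V_k$ be the kernel of \eqref{estimator} built on these atoms, for sample size $2^k$. By \eqref{HS}, $\iint V_k^2d\mu^{(k)}d\mu^{(k)}\le3\cdot2^{-k}$.

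Choose $b_{k+1}$ so small that two conditions hold. First, $\iint V_k^2d\mu\,d\mu\le4\cdot2^{-k}$ whatever the later $b_j$ are; this is possible by uniform continuity. Second, $\epsilon_n\le2^{-k-1}$ for all $n>1/(3b_{k+1})$.

For $2^k\le n<2^{k+1}$, Lemma \ref{kernel} gives $\cR_n(\mu)\le8\cdot2^{-k}\le16/n$. Also $2D_n(x)^2\ge1$ for $|x|\le1/n$, and two points with the same first $k+1$ signs are within $3b_{k+2}$ of each other. Hence $\Var_\mu Q_n\ge2^{-k-1}\ge\epsilon_n$ whenever $1/(3b_{k+1})<n\le1/(3b_{k+2})$.
\end{proof}

By orthogonality of the Wiener chaoses, every even power variation is at least as slow as $Q_n$, up to a constant.

The estimator \eqref{estimator} uses the shape of the envelope $\mu$. No single estimator attains the bound of Theorem \ref{main} for all envelopes at once.

\begin{proposition}\label{adapt}
For every $n\ge8$ and every estimator $S$, there is a spectral measure $\mu$ with $r_\mu(0)\le3$ and $\cC_n(\mu)\le26/n$ such that $E_\mu(S-r_\mu(0))^2\ge1/16$.
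\end{proposition}
\begin{proof}
Let $k=\lceil n/3\rceil$ and $l=n-2k$, so that $n/6\le l\le k$. Let $x_1,\dots,x_k$ be independent and uniform on $(0,\pi)$. Let $\tau_b$ be the uniform law on a symmetric set of $l$ points in $[-b,b]$. For $s\in\{1,2\}$ consider the random spectral measure
\[
\mu=\frac1{2k}\sum_{j=1}^k(\delta_{x_j}+\delta_{-x_j})+s\tau_b .
\]
Almost surely it has $n$ atoms, so $\cC_n(\mu)$ is the sum of their squared masses, which is at most $26/n$. Its total mass is $1+s$. After averaging over the $x_j$, the observation is $U+\sqrt s\,U^b$. Here $U^b\sim N(0,\Sigma_{\tau_b})$ is independent of $U$, and
\[
U_a=k^{-1/2}\sum_{j=1}^k\Re\big(\zeta_je^{iax_j}\big),
\]
where the $\zeta_j$ have independent standard normal real and imaginary parts.

We show that $U$ has a density on $\R^n$. The map $(x,\zeta)\mapsto U$ is real analytic, so it suffices to find one point where it has rank $n$. Take distinct $x_j$. Suppose that $c\in\R^n$ annihilates all partial derivatives, and put $p(z)=\sum c_az^a$. The derivatives in $\zeta_j$ give $p(e^{\pm ix_j})=0$. So $p=Wq$, where $W=\prod_j(z-e^{ix_j})(z-e^{-ix_j})$ and $q$ is real of degree less than $l$. Choose $\zeta_j$ with $i\zeta_je^{ix_j}W'(e^{ix_j})=1$. The derivatives in $x_j$ then give $\Re q(e^{ix_j})=0$ for $j\le k$. Since $\Re q(e^{ix})$ is a polynomial in $\cos x$ of degree less than $k$, we get $q=0$, as required.

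As $b\to0$, the vector $U^b$ tends in law to $\xi(1,\dots,1)$ with $\xi\sim N(0,1)$. Translation is continuous in $L^1$, so the averaged law tends in total variation to that of $U+\sqrt s\,\xi(1,\dots,1)$. The two limits, for $s=1$ and $s=2$, are at distance at most $d_{TV}(N(0,1),N(0,2))<\frac12$. Hence, for small $b$ and one value of $s$, the averaged probability that $|S-1-s|\ge\frac12$ is greater than $\frac14$. The same then holds for some value of $(x_j)$.
\end{proof}

We do not know whether one estimator can attain the order $\cC_{\lfloor cn\rfloor}(\mu)$ for all $\mu$, for some small absolute constant $c>0$.

\section{Applications to Ornstein--Uhlenbeck and smooth processes}

\subsection{Fractional Ornstein--Uhlenbeck processes}

We consider the stationary versions of the three models of \cite{EV1}, sampled at integer times. Let $B^H$ be a fractional Brownian motion.

The first model is $dX_t=-\theta X_tdt+dB^H_t$. The second is $dX_t=-\theta X_tdt+dV_t$, where $dV_t=-\rho V_tdt+dB^H_t$. Here $\theta,\rho>0$. Up to constants, their spectral densities in continuous time are (see \cite{CKM})
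\[
\frac{|\xi|^{1-2H}}{\theta^2+\xi^2}\qquad\text{and}\qquad\frac{|\xi|^{3-2H}}{(\theta^2+\xi^2)(\rho^2+\xi^2)} .
\]
The third model is the fractional Ornstein--Uhlenbeck process of the second kind, with $H>\frac12$. Its covariance decays exponentially \cite{KS}.

\begin{corollary}\label{fOU}
1) For the fractional Ornstein--Uhlenbeck process,
\[
\cR_n(\mu)\asymp\Var_\mu Q_n\asymp
\begin{cases}
n^{-1},&0<H<\frac34,\\
n^{-1}\log n,&H=\frac34,\\
n^{4H-4},&\frac34<H<1.
\end{cases}
\]
If $H<\frac34$, then $Q_n$ attains the asymptotic constant of Theorem \ref{exact}.\\
2) For the other two models, $\cR_n(\mu)\asymp n^{-1}$ for every $H$ in their range, and $Q_n$ attains the asymptotic constant.
\end{corollary}
\begin{proof}
Sampling periodizes the spectral density. In the first model this gives $f(x)\asymp\max(1,|x|^{1-2H})$ on $[-\pi,\pi]$, which is doubling. For $H>\frac12$ we have $\mu(A_j)\asymp n^{2H-2}(1+j)^{1-2H}$ when $j\le n/2$. For $H\le\frac12$ we have $\mu(A_j)\asymp1/n$. Theorem \ref{doubling} gives the rates, and $f\in L^2$ exactly when $H<\frac34$.

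In the second model $f\asymp1$. In the third, $f$ is real analytic and nonzero, so it is bounded and positive almost everywhere. Apply \eqref{floor} and Theorems \ref{main} and \ref{exact} with $K=\T$.
\end{proof}

In part 1), every $\nu\in\cN(\mu)$ arises from the same equation driven by a Gaussian noise whose spectral density is within a factor two of the fractional one. So when the noise is known only to this precision, the change of rate at $H=\frac34$ is a limit of the data, and no filter can remove it. The faster rates obtained in \cite{EV2} by differencing concern the variance of the increments. Passing from that quantity back to $r(0)$ uses the exact parametric form of the model.

\subsection{A smooth process on a fixed interval}

Let $(X_t)$ have covariance $e^{-t^2/2}$, so that its spectral measure is the standard normal law $\gamma$. Observe $Z_k=X_{k/n}$ for $0\le k<n$. The spectral measure $\mu_n$ of $Z$ is the image of $\gamma$ under $\xi\mapsto\xi/n$. The class $\cN(\mu_n)$ corresponds to the processes whose spectral measure lies between $\gamma/2$ and $\gamma$.

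Here $Q_n$ tends to the random variable $\int_0^1X_t^2dt$, so it is not consistent. Likelihood estimation in the parametric version of this model is studied in \cite{XS}.

\begin{theorem}\label{smooth}
We have $\cR_n(\mu_n)\asymp n^{-1/2}$. The estimator $\widehat r_n$ has error of order $n^{-1/4}$. After standardization, its total variation distance to $N(0,1)$ is $O(n^{-1/4})$, uniformly on $\cN(\mu_n)$.
\end{theorem}
\begin{proof}
By Theorem \ref{main}, it suffices to show, for large $n$, that $\lambda_n\le Cn^{-1/2}$ everywhere and that $\lambda_n(x)\ge cn^{-1/2}$ for $|x|\le1/n$. Let $L_N(v)$ be the Christoffel function of Lebesgue measure on $[-1,1]$, for algebraic polynomials of degree at most $N$. The classical estimates for Legendre polynomials \cite{Sz} give
\[
cN^{-2}\max(1,2|v|)^{-2N}\le L_N(v)\le C/N\quad(v\in\R),\qquad L_N(v)\ge c/N\quad(|v|\le\tfrac12).
\]

For the upper bound let $N=\lfloor(n-1)/2\rfloor$ and $v(x)=\frac14\sqrt n\sin x$. Given $x_0$, choose $q$ of degree at most $N$ with $q(v(x_0))=1$ and $\int_{-1}^1q^2\le C/N$. Then $q\circ v$ belongs to $\cT_n$, after multiplication by $e^{ix/2}$ if $n$ is even. Consider $\int q(v(\xi/n))^2d\gamma(\xi)$. On $|\xi|\le4\sqrt n$, the change of variable from $\xi$ to $v$ bounds this integral by $C\sqrt n/N$. On the complement, $q(v(\xi/n))^2\le Cn(|\xi|/(2\sqrt n))^n$. This part contributes at most $Cn2^{-n}$, because $\int|\xi|^nd\gamma\le n^{n/2}$.

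For the lower bound let $v(x)=2\sqrt n\sin(x/2)$. Every $p\in\cT_n$ can be written as $q_1(v)+\cos(x/2)q_2(v)$, where $q_1,q_2$ are algebraic polynomials of degree less than $n$ and of opposite parities. The two terms are orthogonal for even weights on $[-\pi,\pi]$. On that interval $\mu_n$ has density at least $cne^{-n^2x^2/2}$. Where $|v|\le1$, we have
\[
e^{-n^2x^2/2}\ge e^{-2nv^2}\ge(1-v^2)^{2n},\qquad dv\le\sqrt n\,dx,\qquad\cos(x/2)\ge\tfrac12 .
\]
Therefore
\[
\int|p|^2d\mu_n\ge c\sqrt n\sum_{i=1,2}\int_{-1}^1\big|q_i(v)(1-v^2)^n\big|^2dv .
\]
If $|x_0|\le1/n$, then $|v(x_0)|\le n^{-1/2}$ and $(1-v(x_0)^2)^n\ge c$. The lower estimate for $L_{3n}$ shows that the right side is at least $cn^{-1/2}|p(x_0)|^2$.
\end{proof}

The gains over $Q_n$ in Theorems \ref{exact} and \ref{smooth} and in Proposition \ref{slow} rely on exact observations. Independent measurement errors of known variance $\tau^2$ replace $\mu$ by $\mu+\tau^2m$. Theorem \ref{main}, applied to this envelope, bounds the error of \eqref{estimator} in that situation.

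\end{document}
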